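# Exact Minimax Rates for Derivatives of Regression-Type Functionals under Missing-at-Random Responses for Stationary Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the product of a regression function and the covariate density $f$. We estimate $\partial^\beta r$ on a cube in $\mathbb R^d$, in integrated squared error, from a stationary ergodic sample. The responses are missing at random, with unknown propensity score $\pi$. We assume that $f$ and $\pi$ are bounded away from zero on the cube, and that conditional densities and conditional second moments given the past are bounded. We also assume that Cesàro averages of the conditional densities approach $f$ uniformly at root mean square rate $n^{-\kappa}$, where $0<\kappa\le1/2$. Let $r$ and $f$ have $L^2$-Besov smoothness $t>|\beta|$ and $\gamma\in[0,t]$, and let $\pi$ have Hölder–Zygmund smoothness $\alpha\ge0$, with $\alpha+\gamma>0$. For responses that may take the values 0 and 1, we prove that the minimax risk has exact order $n^{-2\vartheta(t-|\beta|)/t}$, where
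$$\vartheta=\min\Big\{\frac{t}{2t+d},\ \Big(1+\frac d{2t}+\frac d{2(\alpha+\gamma)}\Big)^{-1},\ \kappa\Big\}.$$
The middle term disappears when $\pi$ is known. The optimal estimator is tuned with the indices above and never estimates $\pi$. We also sharpen the integrated risk bound of Bouzebda and Didi (2026) for their oracle wavelet estimator. Under their sufficient stabilization condition, the term $3d/2$ in its exponent becomes $d$, and two moments replace four.

**Keywords:** regression estimation; derivative estimation; minimax rates; missing-at-random responses; stationarity; ergodicity; martingale differences; Besov spaces

**MSC:** 62G08; 62G20; 62C20; 62D10; 60G42

## 1. Introduction

Derivatives describe the slope and curvature of a statistical curve. For independent and complete data their optimal estimation is classical [3], and wavelet estimators are available [4]. Didi and Bouzebda [2] treated derivatives of regression-type functionals for stationary ergodic data, using martingale arguments in place of mixing. Some condition beyond ergodicity is needed, since no density estimator is consistent for all ergodic processes [5].

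Missing responses add a second difficulty. We observe $(X_i,\delta_iY_i,\delta_i)$, $1\le i\le n$, from a strictly stationary ergodic process. Here $X_i\in\mathbb R^d$ has density $f$, and $\delta_i$ indicates whether $Y_i$ is recorded. For a real measurable function $\rho$, put
$$Z_i=\rho(Y_i),\quad m(x)=\mathbb E[Z_1\mid X_1=x],\quad \pi(x)=\mathbb P(\delta_1=1\mid X_1=x),\quad r=mf .$$
The estimand is $\partial^\beta r$. Under missingness at random, complete cases suffice for $m$ [6]. This does not settle the problem for $r$, which may be smoother than both of its factors.

Bouzebda and Didi [1] estimate $\partial^\beta r$ by inverse probability weighting (IPW). When $\partial^\beta r$ has smoothness $s$ and $Z_1$ has four moments, their Theorem 1 gives the integrated risk
$$O\big(n^{-2s/(2s+3d/2+2|\beta|)}\big)\tag{1}$$
for the oracle estimator, which uses the true $\pi$. Their feasible estimator inherits (1) under the hypothesis [1, (37)] that its distance to the oracle is negligible. They give no lower bound.

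Our first result concerns their oracle estimator. Theorem 1 contains their oracle bounds. Under their sufficient stabilization condition [1, (13)], or a weaker one, it replaces (1) by the classical rate $n^{-2s/(2s+d+2|\beta|)}$ and needs only two moments.

The main results concern unknown $\pi$. Theorems 2 and 3 determine the minimax risk up to constants, under the boundedness, stabilization and smoothness conditions listed in Section 3. The rate is the slowest of three, which come from sampling noise, from the joint roughness of $f$ and $\pi$, and from dependence. No closeness to an oracle is assumed. The estimator regresses $Z_i\hat f(X_i)$ on $X_i$ among the complete cases, where $\hat f$ is an undersmoothed and possibly inconsistent density estimate.

The closest minimax results concern conditional treatment effects with independent data. Kennedy, Balakrishnan, Robins and Wasserman [7] found the pointwise rate, and Liu and Neykov [8] found the global rates. Our middle exponent has the same form as theirs. Their upper bounds require an accurate estimate of the covariate law. Hou and Li [9] showed that the pointwise rate can be slower when the density is only bounded above and below. For our target no such extra condition arises, because the density enters the estimating equation linearly. The density is itself one of the two rough functions, and the lower bound must perturb it.

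Several tools are borrowed.

- Undersmoothing and sample splitting for bilinear functionals come from [10–13]. Localization through a polynomial moment equation follows [7].
- Random-sign mixtures come from [14,15]. They are combined with Assouad's lemma in [16].
- Weights whose squares sum to one, and factorization over clusters of design points, are used by Aronow and Lopatto [17].
- An additional rate term caused by long memory appears already in [18].

Section 2 gives the background and defines the estimators. Section 3 states the assumptions and results, and Section 4 specializes them. Section 5 records limitations, and Section 6 contains the proofs.

### Notation

The constant $C$ may change between lines. It depends only on the fixed parameters of the model and of the estimator. We write $a_n\asymp b_n$ when the ratio is bounded above and away from zero. Throughout,
$$t=s+|\beta|,\quad s>0,\qquad A=\alpha+\gamma,\qquad D=[0,1]^d .$$

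## 2. Mathematical Background

### 2.1. Besov Spaces

For $\sigma>0$ and $p\in\{2,\infty\}$, the norm of $B^\sigma_{p,\infty}(D)$ is
$$\|v\|_{\sigma,p}=\|v\|_{L^p(D)}+\sup_{\tau>0}\tau^{-\sigma}\omega_{\lfloor\sigma\rfloor+1}(v,\tau)_p,$$
where $\omega_k$ is the modulus of smoothness of order $k$. We set $\|v\|_{0,p}=\|v\|_{L^p(D)}$, so that index zero imposes no smoothness. The space $B^\sigma_{p,\infty}$ contains $B^\sigma_{p,q}$ for every $q$.

For a dyadic number $\tau\le1$, let $\mathcal Q_\tau$ be the partition of $D$ into cubes of side $\tau$. Let $\Pi^k_\tau$ be the orthogonal projection of $L^2(D)$ onto piecewise polynomials of total degree at most $k$ on $\mathcal Q_\tau$. Piecewise polynomials are differentiated cube by cube. We use four standard facts.

**(B.1)** The kernel of $\Pi^k_\tau$ is symmetric and bounded by $C\tau^{-d}$. It vanishes unless both arguments lie in the same cube. Hence $\|\Pi_\tau^kv\|_\infty\le C\|v\|_\infty$.

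**(B.2)** If $0\le\sigma<k+1$, then $\|v-\Pi^k_\tau v\|_p\le C\tau^\sigma\|v\|_{\sigma,p}$.

**(B.3)** If $|\beta|<\sigma<k+1$, then $\|\partial^\beta v-\partial^\beta\Pi^k_\tau v\|_2\le C\tau^{\sigma-|\beta|}\|v\|_{\sigma,2}$.

**(B.4)** If $0<\tau\le1$ and $\|\partial^\mu v\|_\infty\le B\tau^{-|\mu|}$ for all $|\mu|\le\lfloor\sigma\rfloor+1$, then $\|v\|_{\sigma,p}\le CB\tau^{-\sigma}$.

Facts (B.2) and (B.3) follow from the Bramble–Hilbert lemma and real interpolation between Sobolev spaces [19,20]. Fact (B.4) follows from the definition of the norm.

### 2.2. Estimators under Missing Responses

**The oracle wavelet estimator.** Let $\phi$ be the compactly supported orthonormal scaling function of a multiresolution analysis $(V_j)$ with integer regularity greater than $s$ and at least $|\beta|$. Put $\phi_{j,k}=2^{jd/2}\phi(2^j\cdot-k)$. The oracle estimator of [1] is
$$\widetilde T_j=\sum_{k\in\mathbb Z^d}\tilde a_k\phi_{j,k},\qquad \tilde a_k=\frac{(-1)^{|\beta|}}n\sum_{i=1}^n\frac{\delta_iZ_i}{\pi(X_i)}\,\partial^\beta\phi_{j,k}(X_i).$$
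The projection onto $V_j$ satisfies $\|v-P_{V_j}v\|_2\le C2^{-js}\|v\|_{B^s_{2,\infty}(\mathbb R^d)}$; see [21].

**The feasible estimator.** Missingness at random gives
$$\mathbb E\big[\delta_1\{Z_1f(X_1)-r(X_1)\}\mid X_1\big]=0 .\tag{2}$$
This equation does not involve $\pi$ and is linear in $f$. We solve an empirical version of it locally.

Fix an integer $R\ge\max(t,\alpha)$ and dyadic numbers $\ell\le h\le1$. Let $N=\lfloor n/2\rfloor$, $I_1=\{1,\dots,N\}$ and $I_2=\{N+1,\dots,2N\}$. Write $P=\Pi^{3R}_\ell$, and let $K$ be its kernel, extended by zero outside $D^2$. Define
$$\hat f(x)=\frac1N\sum_{i\in I_1}K(x,X_i).$$
For $Q\in\mathcal Q_h$, let $\Phi_Q$ be a vector of polynomials on $Q$ forming a basis of those of degree at most $R$. Normalize it by $h^{-d}\int_Q\Phi_Q\Phi_Q^\top=I$, and extend it by zero. Then $|\Phi_Q|\le C$. Put
$$\widehat G_Q=\frac1{Nh^d}\sum_{i\in I_2}\delta_i\,\Phi_Q(X_i)\Phi_Q(X_i)^\top,\qquad \widehat U_Q=\frac1{Nh^d}\sum_{i\in I_2}\delta_iZ_i\hat f(X_i)\Phi_Q(X_i).$$
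With $L$ the constant of Section 3, set $\hat\theta_Q=\widehat G_Q^{-1}\widehat U_Q$ if $\lambda_{\min}(\widehat G_Q)\ge1/(2L^2)$, and $\hat\theta_Q=0$ otherwise. The estimator is
$$\widehat T_{h,\ell}=\sum_{Q\in\mathcal Q_h}\hat\theta_Q^\top\,\partial^\beta\Phi_Q .\tag{3}$$

## 3. Assumptions and Main Results

Let $\mathcal F_i=\sigma((X_k,Y_k,\delta_k):1\le k\le i)$, with $\mathcal F_0$ trivial, and let $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$. We suppose that $\mathbb E|Z_1|<\infty$ and that $X_i$ has a jointly measurable conditional density $f_i$ given $\mathcal F_{i-1}$. Put
$$\Delta_k=\frac1k\sum_{i=1}^kf_i-f .$$
Fix parameters
$$L\ge4,\qquad 0<\kappa\le\tfrac12,\qquad 0\le\gamma\le t,\qquad \alpha\ge0,\qquad \alpha+\gamma>0 .$$

- **(C.1)** On $D$, $f\ge1/L$, and almost surely $f_i\le L$ for every $i$.
- **(C.2)** $\mathbb E\|\Delta_k\|^2_{L^\infty(D)}\le Lk^{-2\kappa}$ for every $k\ge1$.
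- **(C.3)** $\|r\|_{t,2}\le L$ and $\|f\|_{\gamma,2}\le L$.
- **(M.1)** $\mathbb E[\delta_i\mid\mathcal G_{i-1}]=\pi(X_i)$ and $\mathbb E[\delta_iZ_i\mid\mathcal G_{i-1}]=\pi(X_i)m(X_i)$ for every $i$.
- **(M.2)** $\pi\ge1/L$ on $D$, and $\|\pi\|_{\alpha,\infty}\le L$.
- **(N.1)** $\mathbb E[\delta_iZ_i^2\mid\mathcal G_{i-1}]\le L$ on $\{X_i\in D\}$ for every $i$.

Let $\mathcal P$ be the class of strictly stationary ergodic laws satisfying these six conditions.

### 3.1. Discussion of the Assumptions

Condition (M.1) is missingness at random relative to the past. It is the form used in the martingale computation [1, (80)]. Condition (C.2) with $\kappa=1/2$ is [1, (13)] restricted to $D$, and smaller values of $\kappa$ allow longer memory. No mixing coefficient is used, and the conditional densities need not be smooth.

For $d=1$ or $\beta=0$, the condition on $r$ amounts to smoothness $s$ of $\partial^\beta r$. In general it asks for smoothness $s$ of all derivatives of order $|\beta|$.

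Since $f=f_1$, we have $f\le L$ on $D$. Conditions (M.1) and (N.1) give $|\pi m|\le\sqrt L$ on $D$. Thus $m$ and $r$ are bounded on $D$, uniformly over $\mathcal P$.

### 3.2. Integrated Risk Bounds

Define
$$\vartheta_1=\frac t{2t+d},\qquad \vartheta_2=\Big(1+\frac d{2t}+\frac d{2A}\Big)^{-1},\qquad \vartheta_0=\min(\vartheta_1,\kappa),\qquad \vartheta=\min(\vartheta_1,\vartheta_2,\kappa).$$
The first theorem is set in the framework of [1] and does not use the class $\mathcal P$.

**Theorem 1.** *Assume (M.1). Suppose that $X_1$ takes values in a compact set $J$ on which $\pi\ge1/L$ and $|m|\le L$. Suppose also that $\mathbb EZ_1^2\le L$ and $\|\partial^\beta r\|_{B^s_{2,\infty}(\mathbb R^d)}\le L$.*

*(i) For every $j\ge0$,*
$$\mathbb E\|\widetilde T_j-\partial^\beta r\|_2^2\le C\Big\{2^{-2js}+\frac{2^{j(d+2|\beta|)}}n\Big\}+2\Gamma_{n,j},\qquad \Gamma_{n,j}=\sum_k\mathbb E\Big(\int m\,\Delta_n\,\partial^\beta\phi_{j,k}\Big)^2 .$$

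*(ii) If moreover $\mathbb E\|\Delta_n\|^2_{L^2(J)}\le Ln^{-2\kappa}$, the choice $2^j\asymp n^{\vartheta_0/t}$ gives a risk of at most $Cn^{-2s\vartheta_0/t}$. For $\kappa\ge\vartheta_1$ this is $Cn^{-2s/(2s+d+2|\beta|)}$.*

**Remark 1.** At most $C2^{jd}$ terms of $\Gamma_{n,j}$ are nonzero. Under [1, (C.6)], part (i) therefore yields the bounds (38) and (39) of [1]. The faster rate in (ii) uses its additional hypothesis, which follows from [1, (13)]. We do not claim that rate under [1, (C.6)] alone.

**Theorem 2.** *For all $n\ge2$ and all dyadic $\ell\le h\le1$,*
$$\sup_{\mathcal P}\mathbb E\|\widehat T_{h,\ell}-\partial^\beta r\|^2_{L^2(D)}\le Ch^{-2|\beta|}\Big\{h^{2t}+\ell^{2A}+\frac1{nh^d}+\frac1{n^2h^d\ell^d}+n^{-2\kappa}\Big\}.\tag{4}$$
*Let $h$ and $\ell$ be the largest dyadic numbers not exceeding $n^{-\vartheta/t}$ and $\min(n^{-\vartheta/t},n^{-\vartheta/A})$, respectively. Then the risk is at most $Cn^{-2s\vartheta/t}$.*

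**Theorem 3.** *Suppose that the range of $\rho$ contains $0$ and $1$. As $n\to\infty$,*
$$\inf_T\sup_{\mathcal P}\mathbb E\|T-\partial^\beta r\|^2_{L^2(D)}\asymp n^{-2s\vartheta/t},$$
*where the infimum is over all estimators based on the observed sample. If the estimators may also use the true function $\pi$, the minimax risk is $\asymp n^{-2s\vartheta_0/t}$.*

**Remark 2.** The condition on $\rho$ is needed only for the lower bounds. It holds for the identity and for nontrivial indicators. Knowledge of $\pi$ improves the rate exactly when $\vartheta_2<\vartheta_0$.

## 4. Application to the Classical Derivative Rate

The inequality $\vartheta_2\ge\vartheta_1$ is equivalent to $A\ge dt/(2t+d)$. Theorem 3 therefore gives a necessary and sufficient condition for the complete-data rate.

**Corollary 1.** *Suppose that the range of $\rho$ contains $0$ and $1$. With $\pi$ unknown, the rate $n^{-2s/(2s+d+2|\beta|)}$ is attainable uniformly over $\mathcal P$ if and only if*
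$$\kappa\ge\frac t{2t+d}\qquad\text{and}\qquad\alpha+\gamma\ge\frac{dt}{2t+d}.\tag{5}$$
*In that case (3) attains it with $h\asymp n^{-1/(2t+d)}$ and $\ell\asymp n^{-1/d}$.*

The last assertion follows by substitution in (4).

The hypotheses of [1] give $f$ the same smoothness index $s$ as the target, which corresponds to $\gamma=s$. Since $dt/(2t+d)<\min(t,d/2)$, the second inequality in (5) then holds with $\alpha=0$ whenever $s\ge d/2$ or $\beta=0$. In these cases, if $\kappa\ge\vartheta_1$, the classical rate is attained over $\mathcal P$ without any continuity of the propensity score.

For example, take a first derivative with $s=\gamma=1$, $\alpha=0$ and $\kappa=1/2$.

- In dimension one, the minimax risk is of order $n^{-2/5}$, while (1) gives $n^{-4/11}$.
- In dimension ten, it is of order $n^{-1/7}$ when $\pi$ is known and $n^{-2/17}$ when it is not. No feasible estimator can then match the oracle rate uniformly over $\mathcal P$.

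## 5. Concluding Remarks

Over $\mathcal P$, the costs of sampling, missingness and dependence are now determined up to constants. The method rests on equation (2), which avoids dividing by any rough function. Each of the three costs has its own lower bound, so none is an artifact of the martingale analysis.

### Limitations

Theorems 2 and 3 use conditions that Theorem 1 of [1] does not impose. These are a lower bound on $f$ over the cube of interest, bounded conditional densities and second moments, isotropic smoothness of $r$, and (C.2) in place of a coefficientwise bound. They replace the uniform consistency and feasible–oracle hypotheses made there. We do not determine the minimax risk near zeros of $f$, or for $\gamma>t$. The tuning is not adaptive. Uniform convergence, limit distributions and numerical performance are not studied.

## 6. Proofs

### 6.1. Proof of Theorem 1

Write $D_k=\partial^\beta\phi_{j,k}$. Integration by parts gives
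$$a_k:=\int(\partial^\beta r)\phi_{j,k}=(-1)^{|\beta|}\int rD_k .$$
By orthogonality, the risk is at most $C2^{-2js}+\sum_k\mathbb E(\tilde a_k-a_k)^2$.

By (M.1), the conditional mean of $\delta_iZ_iD_k(X_i)/\pi(X_i)$ given $\mathcal F_{i-1}$ is $\int mD_kf_i$. Hence
$$(-1)^{|\beta|}(\tilde a_k-a_k)=M_k+\int m\Delta_nD_k,$$
where $M_k$ is an average of martingale differences. It satisfies $\mathbb EM_k^2\le L^2n^{-1}\mathbb E[Z_1^2D_k(X_1)^2]$.

The supports of the $D_k$ have bounded overlap, so $\sum_kD_k(x)^2\le C2^{j(d+2|\beta|)}$ for every $x$. Summing over $k$ inside the expectation gives
$$\sum_k\mathbb EM_k^2\le C2^{j(d+2|\beta|)}/n .$$
This proves (i).

For (ii), note that $\Delta_n$ vanishes outside $J$. The Cauchy–Schwarz inequality and bounded overlap give
$$\Gamma_{n,j}\le\sum_k\|D_k\|_2^2\;\mathbb E\int_{\operatorname{supp}D_k}m^2\Delta_n^2\le C2^{2j|\beta|}n^{-2\kappa}.$$
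Substituting $2^j\asymp n^{\vartheta_0/t}$ completes the proof. ∎

### 6.2. Proof of Theorem 2

For $k=1,2$, put $\bar f_k=N^{-1}\sum_{i\in I_k}f_i$ and $e_k=\|\bar f_k-f\|_{L^\infty(D)}$. We have $\bar f_1-f=\Delta_N$ and $\bar f_2-f=2\Delta_{2N}-\Delta_N$. Thus (C.1) and (C.2) give
$$e_k\le L,\qquad \mathbb Ee_k^2\le Cn^{-2\kappa}.\tag{6}$$

**Lemma 1.** *Let $(\xi_i,\mu)$ be one of $(1,1)$, $(\delta_i,\pi)$ and $(\delta_iZ_i,\pi m)$. Let $w$ be a function vanishing outside $D$, deterministic if $k=1$ and $\mathcal F_N$-measurable if $k=2$. If $\mathbb E\int w^2<\infty$, then*
$$\mathbb E\Big|\frac1N\sum_{i\in I_k}w(X_i)\xi_i-\int w\mu\bar f_k\Big|^2\le\frac{L^2}N\,\mathbb E\int w^2 .$$

*Proof.* For $i\in I_k$, condition first on $\mathcal G_{i-1}$ and then on $\mathcal F_{i-1}$. By (M.1), (N.1) and (C.1),
$$\mathbb E[w(X_i)\xi_i\mid\mathcal F_{i-1}]=\int w\mu f_i,\qquad \mathbb E[w(X_i)^2\xi_i^2\mid\mathcal F_{i-1}]\le L^2\int w^2 .$$
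The claim follows from the orthogonality of martingale differences. ∎

We apply the lemma componentwise to vectors and matrices. Fix $Q\in\mathcal Q_h$ and drop it from the notation. Define
$$\theta=h^{-d}\!\int\Phi r,\qquad G=h^{-d}\!\int\Phi\Phi^\top\pi f,\qquad U=h^{-d}\!\int\Phi\,\pi r\,Pf .$$
On $Q$, the polynomial $p=\Phi^\top\theta$ equals $\Pi_h^Rr$. We have $|\theta|\le C$, $|p|\le C$ and $\lambda_{\min}(G)\ge L^{-2}$.

**Step 1: reduction.** If $\lambda_{\min}(\widehat G)\ge1/(2L^2)$, then
$$\hat\theta-\theta=\widehat G^{-1}\{(\widehat U-U)+(U-G\theta)+(G-\widehat G)\theta\}.$$
Otherwise $\|\widehat G-G\|\ge1/(2L^2)$ and $|\hat\theta-\theta|=|\theta|\le C$. In both cases,
$$|\hat\theta-\theta|\le C\big(|\widehat U-U|+|U-G\theta|+\|\widehat G-G\|\big).\tag{7}$$
Lemma 1 and (6) give
$$\mathbb E\|\widehat G-G\|^2\le C\{(nh^d)^{-1}+n^{-2\kappa}\}.\tag{8}$$

**Step 2: bias.** We have
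$$h^d(U-G\theta)=\int\Phi\,\pi\,(r-p)\,Pf+\int\Phi\,p\,\pi\,(Pf-f).$$
Each component of $\Phi\,p\,\Pi^R_\ell\pi$ is a piecewise polynomial of degree at most $3R$ on $\mathcal Q_\ell$. It is therefore orthogonal to $Pf-f$. So in the second integral we may replace $\pi$ by $\pi-\Pi_\ell^R\pi$, which is bounded by $C\ell^\alpha$ by (B.2). Also $\|Pf\|_\infty\le C$. The Cauchy–Schwarz inequality now gives
$$h^d|U-G\theta|^2\le C\int_Q(r-\Pi^R_hr)^2+C\ell^{2\alpha}\int_Q(f-Pf)^2 .$$
Summing over $Q$ and using (B.2), we obtain
$$h^d\sum_Q|U_Q-G_Q\theta_Q|^2\le C(h^{2t}+\ell^{2A}).\tag{9}$$

**Step 3: fluctuation.** Put $v=\Phi\pi m$, which is bounded and supported in $Q$. Then $\widehat U-U=E_1+E_2+E_3+E_4$, where
$$E_1=\widehat U-h^{-d}\!\int v\hat f\bar f_2,\qquad E_2=h^{-d}\!\int v\hat f(\bar f_2-f),$$
$$E_3=h^{-d}\!\int vf(\hat f-P\bar f_1),\qquad E_4=h^{-d}\!\int vf\,P(\bar f_1-f).$$

For $E_1$, first apply Lemma 1 on $I_1$ with $w=K(x,\cdot)$. Since $|P\bar f_1|\le C$, this gives $\mathbb E\hat f(x)^2\le C\{1+(n\ell^d)^{-1}\}$. Then apply the lemma on $I_2$ with $w=h^{-d}\Phi\hat f$ to get
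$$\mathbb E|E_1|^2\le\frac C{nh^d}\Big(1+\frac1{n\ell^d}\Big).$$

For $E_2$, the two factors $\hat f$ and $\bar f_2-f$ may be dependent, so we use an $L^1$ bound on $\hat f$. By (B.1),
$$h^{-d}\int_Q|\hat f|\le CV,\qquad V=\frac{\#\{i\in I_1:X_i\in Q\}}{Nh^d}.$$
By Lemma 1, $V\le L+|V'|$, where $V'=V-h^{-d}\int_Q\bar f_1$ satisfies $\mathbb E(V')^2\le C/(nh^d)$. Since $e_2\le L$, we get $|E_2|\le Ce_2V\le C(e_2+|V'|)$. Hence
$$\mathbb E|E_2|^2\le C\{n^{-2\kappa}+(nh^d)^{-1}\}.$$

For $E_3$, the symmetry of $K$ gives
$$E_3=\frac1N\sum_{i\in I_1}w(X_i)-\int w\bar f_1,\qquad w=h^{-d}P(vf).$$
Here $\int|w|^2\le Ch^{-d}$, so $\mathbb E|E_3|^2\le C/(nh^d)$.

Finally, $|E_4|\le Ce_1$ by (B.1). Altogether,
$$\mathbb E|\widehat U-U|^2\le C\Big\{\frac1{nh^d}+\frac1{n^2h^d\ell^d}+n^{-2\kappa}\Big\}.\tag{10}$$

**Step 4: conclusion.** By (B.3) and the scaling of polynomials,
$$\|\widehat T_{h,\ell}-\partial^\beta r\|^2_{L^2(D)}\le Ch^{-2|\beta|}\Big\{h^{2t}+h^d\sum_Q|\hat\theta_Q-\theta_Q|^2\Big\}.\tag{11}$$
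There are $h^{-d}$ cubes, so (7)–(11) prove (4).

Now take the stated $h$ and $\ell$, and put $\eta=n^{-\vartheta}$. The terms $h^{2t}$, $\ell^{2A}$ and $n^{-2\kappa}$ are at most $\eta^2$. Since $\vartheta\le\vartheta_1$, we have $(nh^d)^{-1}\le C\eta^2$. If $A\ge t$, then $\ell=h$ and $(n^2h^d\ell^d)^{-1}\le C\eta^4$. If $A<t$, then $\vartheta\le\vartheta_2$ gives $n^{-2}\le\eta^{2+d/t+d/A}$, and so $(n^2h^d\ell^d)^{-1}\le C\eta^2$. The risk is therefore at most $C\eta^{2-2|\beta|/t}=C\eta^{2s/t}$. ∎

### 6.3. Proof of Theorem 3

**Upper bounds.** Theorem 2 covers unknown $\pi$. For known $\pi$, replace $\hat\theta_Q$ in (3) by
$$\frac1{Nh^d}\sum_{i\in I_1}\frac{\delta_iZ_i}{\pi(X_i)}\Phi_Q(X_i).$$
By Lemma 1 and (6), its mean squared distance to $\theta_Q$ is at most $C\{(nh^d)^{-1}+n^{-2\kappa}\}$. Inequality (11) with $h\asymp n^{-\vartheta_0/t}$ gives the rate $n^{-2s\vartheta_0/t}$.

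**Common construction for the lower bounds.** Choose $y_0,y_1$ with $\rho(y_0)=0$ and $\rho(y_1)=1$. In all the laws below, $Y_i\in\{y_0,y_1\}$ and $X_i\in D$, so (N.1) holds. Independent observations satisfy (C.2) trivially.

Fix a nonzero $\psi\in C_c^\infty((1/4,3/4)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Compact support implies $\partial^\beta\psi\not\equiv0$. For $Q=x_Q+hD\in\mathcal Q_h$, put $\psi_Q(x)=\psi((x-x_Q)/h)$. For $\omega\in\{-1,1\}^{\mathcal Q_h}$, put
$$\Psi_\omega=\sum_Q\omega_Q\psi_Q,\qquad r_\omega=\tfrac12(1+\varepsilon\Psi_\omega).$$

In each step below, $\eta$ is a specified negative power of $n$, and $h$ is the dyadic number in $[\eta^{1/t},2\eta^{1/t})$. We take $\varepsilon=c^2\eta$ for a small fixed $c>0$, and $n$ large. By (B.4), $\|r_\omega\|_{t,2}\le L$. Moreover $\varepsilon^2h^{-2|\beta|}\asymp\eta^{2s/t}$.

Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. Call $\omega$ and $\omega'$ *neighbors at $Q$* if they differ only in the coordinate $Q$. The next lemma is a form of Assouad's lemma [22].

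**Lemma 2.** *For each $\omega$, let $\mathbb P_\omega$ be a mixture of laws of the observed sample under members of $\mathcal P$ with $r=r_\omega$. If $H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le1/4$ for all neighbors, then the minimax risk is at least $\varepsilon^2h^{-2|\beta|}\|\partial^\beta\psi\|_2^2/8$.*

*Proof.* For neighbors at $Q$, the targets have squared $L^2(Q)$ distance $\Delta^2=\varepsilon^2h^{d-2|\beta|}\|\partial^\beta\psi\|_2^2$. The total variation distance between the two laws is at most $1/2$. Hence every estimator $T$ satisfies
$$\mathbb E_\omega\|T-\partial^\beta r_\omega\|^2_{L^2(Q)}+\mathbb E_{\omega'}\|T-\partial^\beta r_{\omega'}\|^2_{L^2(Q)}\ge\Delta^2/4 .$$
Average over $\omega$ and sum over the $h^{-d}$ cubes. ∎

**Step 1: sampling noise.** Let $\eta=n^{-\vartheta_1}$. Take independent observations with $\pi=f=1$ and with $Z$ Bernoulli$(r_\omega(X))$ given $X$. These laws belong to $\mathcal P$. For neighbors,
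$$H^2\le Cnh^d\varepsilon^2\le Cc^4 .$$
For small $c$, Lemma 2 gives a lower bound of order $n^{-2s\vartheta_1/t}$.

**Step 2: dependence.** Let $\eta=n^{-\kappa}$ and $\Psi=\sum_Q\psi_Q$. We compare two laws. In both, $\pi=1$ and the $Z_i$ are independent Bernoulli$(1/2)$ variables, independent of everything else.

Under $\mathbb P^+$, the $X_i$ are independent with density $1+\varepsilon\Psi$. Then $r=r^+:=(1+\varepsilon\Psi)/2$. Since $\gamma\le t$, fact (B.4) shows that this law belongs to $\mathcal P$.

Under $\mathbb P^0$, let $(S_i)$ be an unobserved stationary Markov chain on $\{-1,1\}$ that changes sign with probability $1/(2n)$ at each step. Given the chain, the $X_i$ are independent with densities $1+S_i\varepsilon\Psi$. This process is stationary and ergodic, with $f=1$ and $r=r^0:=1/2$. Its conditional densities are
$$f_i=1+\zeta_i\varepsilon\Psi,\qquad \zeta_i=\mathbb E[S_i\mid\mathcal F_{i-1}].$$

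Only (C.2) needs checking. For $i<j$, the tower and Markov properties give
$$\mathbb E[\zeta_i\zeta_j]=\mathbb E[\zeta_iS_j]=(1-1/n)^{j-i}\,\mathbb E[\zeta_iS_i].$$
Since $|\zeta_i|\le1$, it follows that $\mathbb E(\sum_{i\le k}\zeta_i)^2\le\min(k^2,2nk)$. As $2\kappa\le1$,
$$\mathbb E\|\Delta_k\|_\infty^2\le2\varepsilon^2\min(1,n/k)\le2\varepsilon^2(n/k)^{2\kappa}=2c^4k^{-2\kappa}\qquad(k\ge1).$$
Thus $\mathbb P^0\in\mathcal P$.

The event $S_1=\dots=S_n=1$ has probability $\frac12(1-\frac1{2n})^{n-1}\ge\frac14$. Therefore $\mathbb P^0\ge\frac14\mathbb P^+$ as laws of the first $n$ observations. For every estimator $T$,
$$\mathbb E^0\|T-\partial^\beta r^0\|_2^2+\mathbb E^+\|T-\partial^\beta r^+\|_2^2\ge\tfrac18\|\partial^\beta(r^+-r^0)\|_2^2=\tfrac1{32}\,\varepsilon^2h^{-2|\beta|}\|\partial^\beta\psi\|_2^2 .$$
This is a lower bound of order $n^{-2s\kappa/t}$.

Steps 1 and 2 use only $\pi=1$, so they also apply to estimators that know $\pi$. This completes the proof of the second assertion. It also proves the first assertion unless $\vartheta_2<\vartheta_1$, which we now assume.

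**Step 3: rough density and propensity score.** Put
$$\eta=n^{-\vartheta_2},\qquad\ell=\eta^{1/A},\qquad a=c\ell^\gamma,\qquad b=c\ell^\alpha,$$
so that $ab=\varepsilon$. Since $A<dt/(2t+d)<t$, we have
$$\ell/h\to0,\qquad n\ell^d=\eta^{\,d/(2A)-1-d/(2t)}\to0,\qquad \varepsilon^2n^2h^d\ell^d\le2^dc^4 .\tag{12}$$

*(a) A random field with constant variance.* Choose $\chi_0\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\chi_0(x-k)^2=1$. One exists by normalizing a bump that is positive on $[-1/2,1/2]^d$. Set
$$\chi(x)=2^{-1/2}\{\chi_0(x)-\chi_0(x-(2,0,\dots,0))\}.$$
The two terms have disjoint supports. Hence $\sum_k\chi(x-k)^2=1$, and also $\int\chi=0$.

Let $B_k(x)=\chi(x/\ell-k)$. Its support has diameter at most $4\ell$ in the maximum norm. Let $\mathcal K$ be the set of $k$ for which this support lies in the interior of some cube of $\mathcal Q_h$. With independent uniform signs $\lambda=(\lambda_k)_{k\in\mathcal K}$, define
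$$u=\sum_{k\in\mathcal K}\lambda_kB_k .$$
For every $\lambda$, we have $\int u=0$ and $\|\partial^\mu u\|_\infty\le C_\mu\ell^{-|\mu|}$. Once $16\ell<h$, every $B_k$ that is nonzero at a point of $\operatorname{supp}\psi_Q$ has $k\in\mathcal K$. Therefore
$$\mathbb E_\lambda u=0,\qquad \mathbb E_\lambda u^2=1\ \text{ on }\bigcup_Q\operatorname{supp}\psi_Q .\tag{13}$$

*(b) The hypotheses.* Given $(\omega,\lambda)$, take independent observations with
$$f=1+au,\qquad \pi=\frac{1+b\Psi_\omega u}{2(1+ab\Psi_\omega)},\qquad m=\frac{r_\omega}f .$$
Given $X$, the variables $\delta$ and $Z$ are independent Bernoulli variables with means $\pi(X)$ and $m(X)$.

For small $c$, we have $f\in[1/2,2]$ and $\pi,m\in[1/4,3/4]$. Moreover
$$\pi-\frac12=\frac{b\Psi_\omega(u-a)}{2(1+ab\Psi_\omega)}$$
has derivatives of order $|\mu|$ bounded by $C_\mu b\ell^{-|\mu|}$. By (B.4), $\|f-1\|_{\gamma,2}\le Cc$ and $\|\pi-1/2\|_{\alpha,\infty}\le Cc$. So these laws belong to $\mathcal P$, and $r=r_\omega$ for every $\lambda$. Let $\mathbb P_\omega$ be the law of the observed sample, averaged over $\lambda$.

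Encode an observation as $(X,z)$, where $z=Z$ if $\delta=1$ and $z=*$ otherwise. Its density given $(\omega,\lambda)$ is
$$p(x,1)=q,\qquad p(x,0)=g-q,\qquad p(x,*)=f-g,\tag{14}$$
where
$$q=\pi r_\omega=\frac{1+b\Psi_\omega u}4,\qquad g=\pi f=\frac{(1+au)(1+b\Psi_\omega u)}{2(1+ab\Psi_\omega)} .$$
For small $c$, all three values in (14) lie in $[1/8,1]$. By (13),
$$\mathbb E_\lambda f=1,\qquad \mathbb E_\lambda q=\tfrac14,\qquad \mathbb E_\lambda g=\tfrac12 .\tag{15}$$
Thus the mixture law of a single observation does not depend on $\omega$.

*(c) Factorization.* Join two indices $i\ne i'$ if some $B_k$, $k\in\mathcal K$, is nonzero at both $X_i$ and $X_{i'}$. Distinct connected components of this graph involve disjoint sets of signs. Hence the density of $\mathbb P_\omega$ is the product, over components $\mathcal C$, of
$$\Lambda_{\omega,\mathcal C}(z_{\mathcal C})=\mathbb E_\lambda\prod_{i\in\mathcal C}p(X_i,z_i).$$
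The sum of this expression over $z_{\mathcal C}$ is
$$F_{\mathcal C}=\mathbb E_\lambda\prod_{i\in\mathcal C}f(X_i)\ge2^{-|\mathcal C|},$$
which does not depend on $\omega$. It follows that the law of $(X_1,\dots,X_n)$ is the same under every $\mathbb P_\omega$. Given the covariates, the vectors $z_{\mathcal C}$ are independent, with probabilities $\Lambda_{\omega,\mathcal C}/F_{\mathcal C}$.

Let $\omega$ and $\omega'$ be neighbors at $Q$. A component with at least two points lies in a single cube. By (15), the two conditional laws can differ only on components of size at least two that lie in $Q$.

*(d) One component.* Fix such a component, of size $k$, and fix $z_{\mathcal C}$. Let $p^\circ$ be given by (14) with $q$ and $g$ replaced by
$$q^\circ=\tfrac14(1+b\psi_Qu),\qquad g^\circ=\tfrac12(1+au)(1+b\psi_Qu).$$
Regard $a$ and $b$ as variables and put
$$W(a,b)=\mathbb E_\lambda\prod_{i\in\mathcal C}p^\circ(X_i,z_i).$$
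This is a polynomial whose coefficients have absolute sum at most $C^k$. Dropping the factor $(1+ab\Psi_\omega)^{-1}$ from $g$ changes each value in (14) by at most $Cab$. Therefore
$$|\Lambda_{\omega,\mathcal C}-W(a,\omega_Qb)|\le C^kab .$$

The symmetry $\lambda\mapsto-\lambda$ gives $W(-a,-b)=W(a,b)$, so every monomial of $W$ has even total degree. The difference $W(a,b)-W(a,-b)$ retains only the monomials of odd degree in $b$. These also have odd degree in $a$, so they are divisible by $ab$. As $a,b\le1$, we conclude that
$$|\Lambda_{\omega,\mathcal C}-\Lambda_{\omega',\mathcal C}|\le C^kab=C^k\varepsilon .$$
There are $3^k$ values of $z_{\mathcal C}$, and we have $\Lambda\ge8^{-k}$ and $F_{\mathcal C}\ge2^{-k}$. The squared Hellinger distance between the two conditional laws of $z_{\mathcal C}$ is thus at most $C^k\varepsilon^2$.

*(e) Counting components.* A component of size $k$ contains a spanning tree, and there are $k^{k-2}$ trees on $k$ labeled vertices. Adjacent points are within $4\ell$ of each other in the maximum norm. Given $\lambda$, the covariates are independent with density at most $2$. So the expected number of components of size $k$ in $Q$ is at most
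$$\binom nk k^{k-2}\,(2h^d)\,\{2(8\ell)^d\}^{k-1}\le C^k\,nh^d\,(n\ell^d)^{k-1}.$$

Because the covariates have the same law under both mixtures, $H^2(\mathbb P_\omega,\mathbb P_{\omega'})$ is the expected squared Hellinger distance between the conditional laws. That distance is subadditive over products. By (12), for large $n$,
$$H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le\varepsilon^2nh^d\sum_{k\ge2}C^k(n\ell^d)^{k-1}\le C\varepsilon^2n^2h^d\ell^d\le Cc^4 .$$
The constants do not depend on $c$, so this is at most $1/4$ for small $c$. Lemma 2 gives a lower bound of order $n^{-2s\vartheta_2/t}$. Together with Steps 1 and 2, this proves the theorem. ∎
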